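\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rmult}{R_{\mathrm{mult}}}
\newcommand{\Rcoord}{R_{\mathrm{coord}}}
\newcommand{\Rmarg}{R_{\mathrm{marg}}}
\newcommand{\Rlip}{R_{\mathrm{multiLip}}}
\newcommand{\Rloc}{R_{\mathrm{loc}}}

\title{The Exact Certified Radius of Randomized Smoothing\\ for Lipschitz Classifiers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz bound on the base classifier enlarges the radius that randomized smoothing can certify, but the known certificates are not tight. This paper determines the largest valid radius for every number of classes. Given the two leading probabilities and the Euclidean Lipschitz constant, the optimal certificate is a minimum over six real parameters, which also describe a worst-case classifier. If the number of classes is not used, it becomes a concave maximization in four variables. The radius is strictly larger than both the standard smoothing radius and the Lipschitz-margin radius, and it can exceed that of Delattre et al.\ (2025) by an arbitrarily large factor. We also replace the global Lipschitz assumption by local bounds that need to hold only at most noisy inputs.
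\end{abstract}

\section{INTRODUCTION}

Small perturbations of the input can change the prediction of a neural network. Two widely used defenses rule this out within a certified radius. Lipschitz networks bound the speed at which the scores can move \citep{tsuzuku}. Randomized smoothing (RS) averages the scores over Gaussian noise \citep{lecuyer,cohen}. Each has a simple certificate that is tight under its own assumption. It is natural to ask what can be certified when the two are combined.

\citet{delattre25} answered the infinitesimal version of this question for a single score. Their main theorem bounds the gradient of a smoothed Lipschitz function $\R^d\to[0,1]$ in terms of its value. The resulting radius has three limitations. It replaces the gradient bound by its supremum over a ball. It lets the leading score fall and the runner-up rise at full speed simultaneously, although a Lipschitz network has one speed limit for all its outputs. Finally, it requires a global Lipschitz constant, for which standard architectures offer only very loose bounds.

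In this paper we remove these limitations. The main difficulty is the second one. The worst case is no longer a ramp but a curve in the simplex, which may follow an edge, leave it and join another. Our contributions are as follows:
\begin{itemize}
\item We characterize the optimal certificate exactly, for any norm on the outputs and the whole probability vector, by a convex problem on the real line (Theorem~\ref{thm:dual}).
\item We solve the problem for the Euclidean norm and the two leading probabilities. This is our main result. It gives the optimal radius for each number of classes (Theorem~\ref{thm:main}) and uniformly in that number (Theorem~\ref{thm:four}).
\item We give a valid certificate that uses only local Lipschitz bounds at noisy inputs (Theorem~\ref{thm:local}).
\end{itemize}
Section~\ref{sec:comp} quantifies the gains. All proofs are in the Appendix.

\section{BACKGROUND \& RELATED WORK}

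A soft classifier is a map $F=\tau\circ f:\R^d\to\Delta^{c-1}$, where $f$ is a network and $\tau$ maps logits to the probability simplex. We write $L(F,\mathcal B)$ for its $\ell_2$ Lipschitz constant on a set $\mathcal B$, and $L(F)=L(F,\R^d)$. Balls $B(x,\rho)$ are closed. The smoothed classifier is
\[
\tilde F(x)=\E\,F(x+\delta),\qquad \delta\sim\mathcal N(0,\sigma^2I).
\]
We fix $x$ and $L,\sigma>0$, and order $p=\tilde F(x)$ so that $p_1>p_2\ge\dots\ge p_c$, with $p_2>0$. We take $c\ge3$; a binary classifier is the case $p_3=0$.

The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Phi_\sigma(s)=\Phi(s/\sigma)$. The density of $\mathcal N(r,\sigma^2)$ is $\gamma_r$. For $r>0$ the likelihood ratio
\[
\Lambda(s)=\gamma_r(s)/\gamma_0(s)=e^{(rs-r^2/2)/\sigma^2}
\]
increases strictly from $0$ to $\infty$. Positive and negative parts are written $a^\pm\ge0$.

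\subsection{Lipschitz-continuous neural networks}

Smoothing preserves the bound $L(F)\le L$, so the margin argument of \citet{tsuzuku} certifies the radius $(p_1-p_2)/(\sqrt2L)$. \citet{delattre24} improve this to
\[
R_{\mathrm{erf}}=\frac{p_1-p_2}{\sqrt2\,L\operatorname{erf}\big(1/(2L\sigma)\big)},
\]
and \citet{chen} study a related scalar problem. \citet{delattre24} also propose to take for $\tau$ the sparsemax, which is the Euclidean projection on the simplex. With this choice, $L$-Lipschitz logit maps produce exactly the classifiers with $L(F)\le L$. This is the class that we study.

\subsection{Randomized smoothing}

With no assumption on $F$, the optimal radius is $\Rmult=\frac\sigma2(\Phi^{-1}(p_1)-\Phi^{-1}(p_2))$ \citep{cohen,salman}. To state its Lipschitz refinement, let
\[
\Psi_L(t)=L\int_{t-1/(2L)}^{t+1/(2L)}\Phi_\sigma(s)\,ds .
\]
This is the smoothing of the ramp $\mathrm{clip}_{[0,1]}(\frac12+Ls)$, and $\Psi_L(-t)=1-\Psi_L(t)$.

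\begin{thm}[{\citealp[Theorem~2]{delattre25}}]\label{thm:source}
If $h:\R^d\to[0,1]$ is $L$-Lipschitz and not constant, then
\[
L\big(\Phi^{-1}\circ\tilde h,B(x,\rho)\big)\le\sup_{x'\in B(x,\rho)}
\frac{\Psi_L'\big(\Psi_L^{-1}(\tilde h(x'))\big)}{\phi\big(\Phi^{-1}(\tilde h(x'))\big)} .
\]
\end{thm}

Their radius is $\Rlip=\frac12\big(\Phi^{-1}(p_1)/\ell_1-\Phi^{-1}(p_2)/\ell_2\big)$, where $\ell_k$ is the right-hand side for $h=F_k$.

The gradient bound behind Theorem~\ref{thm:source} says that $\Psi_L^{-1}\circ\tilde h$ is $1$-Lipschitz. Such comparisons with one-dimensional solutions are familiar for parabolic equations \citep{andrews}. Applying this to $F_1$ and $F_j$, or to $(1+F_1-F_j)/2$, gives the radii
\[
\Rcoord=\tfrac12\big(\Psi_L^{-1}(p_1)-\Psi_L^{-1}(p_2)\big),\qquad
\Rmarg=\Psi_{L/\sqrt2}^{-1}\Big(\frac{1+p_1-p_2}2\Big).
\]
We regard both as consequences of earlier work and use them as additional baselines.

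Other certificates use more information about $F$, such as the distribution of the scores \citep{kumar} or the gradient of $\tilde F$ \citep{mohapatra}. Our optimality statements concern the information listed in the next definition.

\subsection{Optimal certified radius}

\begin{defn}
The optimal radius of a family of classifiers is the infimum of $\|x'-x\|_2$ over all $F$ in the family and all $x'$ such that $\tilde F_j(x')\ge\tilde F_1(x')$ for some $j\ne1$. We consider three families, each with $L(F)\le L$:
\begin{itemize}
\item $R^\star$: there are $c$ classes and $\tilde F(x)=p$;
\item $R_c$: there are $c$ classes, $\tilde F_1(x)\ge p_1$, and $\tilde F_j(x)\le p_2$ for all $j\ne1$;
\item $R_\infty$: the same inequalities hold, with any number of classes.
\end{itemize}
\end{defn}

By inclusion, $R_\infty\le R_c\le R^\star$. The radius $R_\infty$ is the largest valid one that depends only on $(p_1,p_2,L,\sigma)$.

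\section{CLOSING THE GAP ON THE CERTIFIED RADIUS}

This section first expresses certification as a control problem, then solves that problem, and finally localizes the Lipschitz assumption.

\subsection{Exact certificate with joint Lipschitz continuity}

Let $K\subset\R^m$ be compact and convex, and let $E$ be the span of $K-K$. Let $N$ be a norm on $E$ with dual norm $N^*$. For $v\in E$ and $q\in K$, define
\begin{equation}\label{eq:V}
V(q,r)=\max\Big\{\int\ip vg\,\gamma_r\ :\ g:\R\to K\text{ Lipschitz},\ N(g')\le L\text{ a.e.},\ \int g\,\gamma_0=q\Big\}.
\end{equation}
A \emph{dual pair} consists of $\lambda\in E$ and an integrable, right-continuous $W:\R\to E$ of bounded variation. Its value is
\begin{equation}\label{eq:D}
D_r(\lambda,W)=\ip\lambda q+L\int N^*(W)\,ds+\int h_K(d\nu),\qquad
\nu=(v\gamma_r-\lambda\gamma_0)\,ds+dW .
\end{equation}
Here $h_K(a)=\max_{z\in K}\ip az$, and $\int h_K(d\nu)$ means $\int h_K(d\nu/d|\nu|)\,d|\nu|$.

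\begin{thm}[Exact worst-case margin]\label{thm:dual}
Let $K=\Delta^{c-1}$, let $q=p$ have positive entries, let $v=e_j-e_1$, and let $N$ be any norm on $E$. Over all $F$ with $N(F(z)-F(z'))\le L\|z-z'\|_2$ and $\tilde F(x)=p$, and all $x'\in B(x,r)$,
\[
\max\big(\tilde F_j(x')-\tilde F_1(x')\big)=V(p,r)=\min_{\lambda,W}D_r(\lambda,W).
\]
For the Euclidean norm, $r<R^\star$ if and only if each $j\ne1$ has a dual pair of negative value.
\end{thm}

A class with $p_k=0$ has $F_k\equiv0$ and can be deleted. Lagrangian duality was used for RS without a Lipschitz constraint by \citet{dvijotham} and \citet{zhang}. Multipliers of bounded variation are a standard tool for state constraints \citep{rockafellar}. The remaining task is to identify the optimal $W$.

\subsection{Optimal radius for each number of classes}

Only the two competing scores now matter, and we follow $y=(1-F_1,F_j)$. The Euclidean speed of $F$ is smallest when the other $c-2$ classes move equally. This leads to the \emph{planar problem}: with $\theta=1/(c-1)$, take in \eqref{eq:V}
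\[
K=[0,1]^2,\qquad v=(1,1),\qquad q=(1-p_1,p_2),
\]
\[
N_\theta(a)^2=\frac{a_1^2+a_2^2-2\theta a_1a_2}{1-\theta},\qquad
N_\theta^*(a)^2=\frac{a_1^2+a_2^2+2\theta a_1a_2}{1+\theta}.
\]
We write $V_\theta$ for its value. For absolutely continuous $W$, formula \eqref{eq:D} becomes
\begin{equation}\label{eq:Dplane}
D_r(\lambda,W)=\lambda_1(1-p_1)+\lambda_2p_2+L\int N_\theta^*(W)\,ds+\sum_{i=1}^2\int(\gamma_r-\lambda_i\gamma_0+W_i')^+ds .
\end{equation}
For $\kappa,\lambda\in\R^2$, set
\begin{equation}\label{eq:w}
w_i(s)=\kappa_i+\lambda_i\Phi_\sigma(s)-\Phi_\sigma(s-r),\qquad i=1,2 .
\end{equation}

\begin{defn}
A \emph{pulse} with parameters $(\kappa,\lambda)$ is a continuous map $\R\to\R^2$ that, for some real $t_0\le t_1\le t_2\le t_3$, vanishes outside $(t_0,t_3)$ and equals
\[
(w_1,-\theta w_1)\text{ on }(t_0,t_1),\qquad
(w_1,w_2)\text{ on }(t_1,t_2),\qquad
(-\theta w_2,w_2)\text{ on }(t_2,t_3).
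\]
\end{defn}

By continuity, the switching times are zeros of $w_1$, $w_2$, $w_1+\theta w_2$ or $w_2+\theta w_1$. Each of these functions has at most two zeros, because $w_i'=(\lambda_i-\Lambda)\gamma_0$. The parameters therefore determine a pulse up to a bounded number of choices.

\begin{thm}[Optimal radius with $c$ classes]\label{thm:main}
For $r>0$, let $\mathcal D_r$ be the six-parameter family of pairs $(\lambda,W)$ in which $0<\lambda_1\le\lambda_2$ and $W$ is a sum of at most two non-overlapping pulses, with parameters $(\kappa,\lambda)$ and $(\kappa',\lambda)$. Then, in every dimension $d\ge1$,
\[
r<R_c\quad\Longleftrightarrow\quad D_r(\lambda,W)<1\ \text{ for some }(\lambda,W)\in\mathcal D_r .
\]
At $r=R_c$, the minimum of \eqref{eq:Dplane} over $\mathcal D_r$ is attained and equals $1$. For a minimizer, define
\[
y(s)=L\int_{-\infty}^s\nabla N_\theta^*(W(t))\,\mathbf 1_{W(t)\ne0}\,dt,\qquad
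g=\Big(1-y_1,\ y_2,\ \frac{y_1-y_2}{c-2},\dots,\frac{y_1-y_2}{c-2}\Big).
\]
For any unit vector $u$, the map $F(z)=g(\ip u{z-x})$ is an $L$-Lipschitz soft classifier. Its leading smoothed probabilities at $x$ are $p_1,p_2$, and classes $1$ and $2$ tie at $x+R_cu$.
\end{thm}

The three parts of a pulse correspond to motion along the edge $y_2=0$, through the interior, and along the edge $y_1=1$. Between two pulses the curve rests at a corner.

\subsection{Optimal radius for any number of classes}

As $c\to\infty$ the coupling $\theta$ vanishes and the formula simplifies. Define
\begin{equation}\label{eq:Gamma}
\Gamma_r(\kappa,\lambda)=\kappa_1+\kappa_2+\lambda_1p_1+\lambda_2(1-p_2)-1-L\int\sqrt{(w_1^+)^2+(w_2^+)^2}\;ds .
\end{equation}
This is a concave function on $\R^4$, possibly equal to $-\infty$.

\begin{thm}[Four-parameter certificate]\label{thm:four}
For $r>0$, we have $r<R_\infty$ if and only if $\max_{\kappa,\lambda}\Gamma_r(\kappa,\lambda)>0$. Moreover,
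\[
R_\infty\le R_c\le\sqrt{\frac{c-1}{c-2}}\;R_\infty .
\]
\end{thm}

Thus $R_c$ exceeds $R_\infty$ by at most $6.1\%$ for $c=10$, and by at most $0.06\%$ for $c=1000$.

In Theorems~\ref{thm:main} and~\ref{thm:four}, any parameters that satisfy the inequality certify the radius $r$, so an inexact optimizer cannot produce a false certificate. This direction holds for all numbers $0<p_2<p_1$ with $p_1+p_2\le1$. Confidence bounds can therefore be substituted for $p_1$ and $p_2$.

\subsection{Certified radius with local Lipschitz bounds}

The certificate \eqref{eq:Gamma} uses the Lipschitz bound only where some $w_i$ is positive. This limits the cost of an exceptional set.

\begin{thm}[Local certificate]\label{thm:local}
Let $F:\R^d\to\Delta^{c-1}$ be measurable, with $\tilde F_1(x)\ge p_1$ and $\tilde F_j(x)\le p_2$ for all $j\ne1$. Let $\mathcal G$ be a measurable set with $\Prob(x+\delta\notin\mathcal G)\le\eta$. Assume one of the following:
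\begin{itemize}
\item[(a)] $L(F,\mathcal G)\le L$;
\item[(b)] $L(F,B(z,\rho))\le L$ for every $z\in\mathcal G$, where $\rho\ge1/(\sqrt2L)$.
\end{itemize}
Then for all $r>0$, $\kappa\in\R^2$, $\lambda\in[0,\infty)^2$, $x'\in B(x,r)$ and $j\neq1$,
\begin{equation}\label{eq:local}
\tilde F_1(x')-\tilde F_j(x')\ \ge\ \Gamma_r(\kappa,\lambda)-\eta\sum_{i=1}^2\ \sup_{\{w_i>0\}}|\Lambda-\lambda_i|,
\end{equation}
with $\sup\emptyset=0$. Let $\Rloc(\eta)$ be the supremum of the $r$ for which the right-hand side can be made positive. Then $\Rloc(\eta)\ge\Rmult$ for every $\eta$, and $\Rloc(\eta)\to R_\infty$ as $\eta\to0$.
\end{thm}

Assumption (b) can be checked by sampling. Fix $L$, run a sound local Lipschitz verifier \citep[e.g.,][]{huang} at each noisy input, and let $\mathcal G$ be the set where it succeeds. A Clopper--Pearson bound on the failure rate gives $\eta$, at the cost of one more test in the Bonferroni correction.

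\begin{rmk}\label{rmk:clean}
A local bound at the clean input cannot play this role. For every $r>\Rmult$, once $\beta=\Prob(\|\delta\|_2\le\rho)$ is small enough, there is a classifier that is constant on $B(x,\rho)$, has $\tilde F(x)=p$, and changes its prediction at distance $r$. For $d=3072$, $\sigma=0.12$ and the neighborhood radius $\rho=0.15$ used by \citet{delattre25}, we have $\beta<10^{-4000}$.
\end{rmk}

\section{COMPARISON WITH EARLIER RADII}\label{sec:comp}

\begin{prop}\label{prop:comp}
The following statements hold.
\begin{enumerate}
\item[(i)] $\Rmult<\Rcoord\le R_\infty$, and $\Rcoord<R_c\le R^\star\le\sqrt2\,\Rcoord$.
\item[(ii)] $(p_1-p_2)/(\sqrt2L)<R_{\mathrm{erf}}<\Rmarg\le R_\infty$. The last inequality is strict unless $p_1+p_2=1$, in which case $\Rmarg=R_\infty=R_c$.
\item[(iii)] As $\sigma\to0$, $R_\infty/\Rcoord\to\sqrt2$. The ratio $R_\infty/\Rlip$ is unbounded, even with $\rho=0$.
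\item[(iv)] The supremum of $R_\infty/\max(\Rcoord,\Rmarg)$ is at least $4-2\sqrt2>1.17$.
\item[(v)] If only the separate bounds $L(F_k)\le L$ are known, the optimal radius is $\Rcoord$.
\end{enumerate}
\end{prop}

Hence $R_c$ is strictly larger than both scalar baselines whenever $p_1+p_2<1$. The unbounded gain in (iii) is already shared by these baselines, whereas the gain in (iv) is not. Table~\ref{tab} evaluates the closed forms at the values of $L$, $\sigma$ and $p_2$ used for illustration by \citet{delattre25}.

\begin{table}[h]
\centering
\caption{Radii for $L=4$, $\sigma=0.12$, $p_1=0.9$ and $p_2=0.1$.}\label{tab}
\begin{tabular}{ccccc}
\toprule
$\Rmult$ & $R_{\mathrm{erf}}$ & $\Rlip$ ($\rho=0$) & $\Rcoord$ & $R_\infty=\Rmarg$\\
\midrule
0.154 & 0.165 & 0.177 & 0.180 & 0.204\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}

We determined the optimal radius of Gaussian smoothing under a Lipschitz bound, described a classifier that attains it, and extended the certificate to local bounds. For the whole probability vector, the answer is an exact convex problem rather than a finite-parameter formula. We do not claim that Theorem~\ref{thm:local} is optimal for $\eta>0$, and knowing that $\tau$ is a softmax may allow larger radii. The results are theoretical and have not been evaluated on trained networks.

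\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:dual}}

We first prove two lemmas on the general problem \eqref{eq:V}. We call $\int g\gamma_0$ the \emph{mean} of a curve $g$, and we call $g$ \emph{admissible} if it satisfies the constraints of \eqref{eq:V}.

\begin{lemma}\label{lem:basic}
The maximum in \eqref{eq:V} is attained. The function $V$ is concave in $q$, and continuous and nondecreasing in $r\ge0$. If $g:\R\to K$ has speed at most $L'$ and $0<t\le1$, there is a curve $\hat g:\R\to K$ with speed at most $tL'$, the same mean, and $\int\hat g\gamma_{r/t}=\int g\gamma_r$.
\end{lemma}

\begin{proof}
The constant curve $q$ is admissible, and a maximizer exists by the Arzel\`a--Ascoli theorem and dominated convergence. Convex combinations of curves give concavity. The objective is $LN^*(v)$-Lipschitz in $r$ for each admissible curve, which gives continuity. For the last claim, take $\hat g(s)=\E\,g(ts+\sqrt{1-t^2}\,\xi)$ with $\xi\sim\mathcal N(0,\sigma^2)$. This also shows that $V(q,r/t)\ge V(q,r)$.
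\end{proof}

\begin{lemma}\label{lem:dual}
Every dual pair satisfies $V(q,r)\le D_r(\lambda,W)$. If $q$ lies in the relative interior of $K$, some pair gives equality. For any pair giving equality and any maximizer $g$,
\begin{equation}\label{eq:slack}
\ip{g'}W=LN^*(W)\ \text{ a.e.},\qquad \int\ip g{d\nu}=\int h_K(d\nu).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Weak duality.} An integrable function of bounded variation vanishes at $\pm\infty$. For admissible $g$, integration by parts therefore gives
\[
\int\ip vg\gamma_r=\ip\lambda q+\int\ip{g'}W\,ds+\int\ip g{d\nu}.
\]
Bounding the two integrands pointwise proves the inequality. Equality forces \eqref{eq:slack}.

\textbf{Existence of multipliers.} Let $\bar\R=[-\infty,\infty]$ and $X=C(\bar\R;E)\times C_0(\R;E)$. The set
\[
\mathcal C=\{(f,u)\in X:\ f(s)\in K-q\text{ and }N(u(s))\le L\text{ for all }s\}
\]
is closed, bounded and convex, with $0$ in its interior. Let $\mathsf m$ be its Minkowski functional, and let $M=V(q,r)-\ip vq\ge0$. Let $\mathcal Y$ be the space of $C^1$ maps $\R\to E$ with compactly supported derivative. If $f\in\mathcal Y$ is nonzero and has mean zero, then $q+f/\mathsf m(f,f')$ is admissible. Hence $\int\ip vf\gamma_r\le M\,\mathsf m(f,f')$.

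By the Hahn--Banach theorem, the functional $(f,f')\mapsto\int\ip vf\gamma_r$ on this subspace extends to a functional on $X$ bounded above by $M\mathsf m$. The extension is continuous. By the Riesz theorem it equals $\int\ip f{d\nu}+\int\ip u{d\omega}$, for finite $E$-valued measures $\nu$ on $\bar\R$ and $\omega$ on $\R$. Its supremum over $\mathcal C$ is
\begin{equation}\label{eq:HB}
\int h_{K-q}(d\nu)+L\int N^*(d\omega)\le M .
\end{equation}
To compute this supremum, approximate the measurable pointwise maximizers by continuous functions in $L^1(|\nu|)$ and $L^1(|\omega|)$, and project them on the constraint sets.

\textbf{Identifying the dual pair.} Put $\lambda=v-\nu(\bar\R)$. Subtracting the mean from an arbitrary $f\in\mathcal Y$ gives
\[
\int\ip vf\gamma_r=\int\ip\lambda f\gamma_0+\int\ip f{d\nu}+\int\ip{f'}{d\omega}.
\]
Take $f(s)=\int_s^\infty u$ with $u$ continuous and compactly supported. Fubini's theorem shows that $\omega=W\,ds$, where
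\[
W(s)=\nu([-\infty,s])+\lambda\Phi_\sigma(s)-v\Phi_\sigma(s-r).
\]
So $W$ is integrable and of bounded variation. Its limits $\nu(\{-\infty\})$ and $-\nu(\{+\infty\})$ must vanish, and $\nu$ is the measure in \eqref{eq:D}. Finally, \eqref{eq:HB} gives $D_r(\lambda,W)\le\ip{\lambda+\nu(\R)}q+M=V(q,r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We use the averaging argument of \citet{delattre25}. Write $x'=x+r'u$ with $\|u\|_2=1$, and let $\delta^\perp$ be the component of $\delta$ orthogonal to $u$. The curve
\begin{equation}\label{eq:avg}
g(s)=\E\,F(x+su+\delta^\perp)
\end{equation}
takes values in $K$, has speed at most $L$, and satisfies $\int g\gamma_t=\tilde F(x+tu)$ for all $t$. Conversely, every such curve arises from $F(z)=g(\ip u{z-x})$. The maximum over $B(x,r)$ is therefore $\max_{r'\le r}V(p,r')$. It equals $V(p,r)$ by Lemma~\ref{lem:basic}, and Lemma~\ref{lem:dual} gives the dual formula. The statement on $R^\star$ follows from continuity and monotonicity in $r$.
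\end{proof}

\subsection{Reduction to the planar problem}

From now on we also allow $\theta=0$, for which $N_0$ is the Euclidean norm. Note that $0<q_2\le q_1<1$. Define
\[
r_\theta=\min\{r\ge0:V_\theta(q,r)\ge1\}.
\]
It is positive, because $V_\theta(q,0)=1-p_1+p_2<1$. It is finite, because two increasing ramps of slope $L/\sqrt2$ and means $q_1,q_2$ form an admissible curve whose objective tends to $2$. By continuity, $V_\theta(q,r_\theta)=1$.

\begin{lemma}\label{lem:plane}
The planar problem has a maximizer with $y_2\le y_1$. Moreover, $R_c=r_{1/(c-1)}$ and $R_\infty\ge r_0$.
\end{lemma}

\begin{proof}
Let $y$ be a maximizer and $h=(y_1+y_2)/2$. The norm $N_\theta$ is invariant under exchange of coordinates, so the curves $(\max(y_1,y_2),\min(y_1,y_2))$ and $(h,h)$ have speed at most $L$. Both are ordered and have coordinate sum $y_1+y_2$. Their first coordinates have means at least $q_1$ and at most $q_1$, respectively. A convex combination of them is therefore an ordered maximizer.

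\textbf{Soundness.} Suppose that $F$ belongs to the family defining $R_c$, and that $\tilde F_j\ge\tilde F_1$ at a point at distance $r$. Take $g$ from \eqref{eq:avg} and $y=(1-g_1,g_j)$. By Cauchy--Schwarz on the other coordinates,
\begin{equation}\label{eq:CS}
L^2\ge\|g'\|_2^2\ge(y_1')^2+(y_2')^2+\frac{(y_1'-y_2')^2}{c-2}=N_\theta(y')^2 .
\end{equation}
The mean $q'$ of $y$ satisfies $q'\le q$ coordinatewise, and $V_\theta(q',r)\ge1$. The set $\{V_\theta(\cdot,r)\ge1\}$ is convex. Constant curves show that it also contains $(1,q_2')$, $(q_1',1)$ and $(1,1)$. Hence it contains $q$, and $r\ge r_\theta$. Since $N_0(y')\le\|g'\|_2$ for any number of classes, the same argument gives $R_\infty\ge r_0$.

\textbf{Tightness.} Take an ordered maximizer at $r=r_\theta$, and form $g$ and $F$ from it as in Theorem~\ref{thm:main}. Then $g$ takes values in the simplex and $\|g'\|_2=N_\theta(y')\le L$. Its first two means are $p_1,p_2$, and the others equal $(1-p_1-p_2)/(c-2)\le p_2$. Since $V_\theta(q,r_\theta)=1$, classes $1$ and $2$ tie at distance $r_\theta$.
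\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The following lemma is the core of the argument.

\begin{lemma}\label{lem:structure}
Let $0\le\theta\le\frac12$ and $0<r\le r_\theta$. The planar problem has an optimal dual pair in $\mathcal D_r$.
\end{lemma}

\begin{proof}
Take a maximizer $y$ with $y_2\le y_1$ and an optimal pair $(\lambda,W)$. Put $Z_i=W_i+\theta W_{3-i}$. Here $\nu_i=(\Lambda-\lambda_i)\gamma_0\,ds+dW_i$ and $h_K(a)=a_1^++a_2^+$. Conditions \eqref{eq:slack} become:
\begin{itemize}
\item[(C1)] $\nu_i\le0$ on the open set $\{y_i<1\}$, and $\nu_i\ge0$ on the open set $\{y_i>0\}$.
\item[(C2)] Almost everywhere on $\{W\ne0\}$, $y'=L\nabla N_\theta^*(W)$. This vector is a positive multiple of $Z$, and $N_\theta(y')=L$.
\end{itemize}

\textbf{Step 1: we may assume $0<\lambda_1\le\lambda_2$.}
Exchanging the two coordinates of $(\lambda,W)$ affects only the term $\ip\lambda q$ of $D_r$. As $q_1\ge q_2$, the exchange does not increase this term when $\lambda_1>\lambda_2$. So we may assume $\lambda_1\le\lambda_2$. Weak duality for the constant curve $(1,q_2)$ gives
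\[
1+q_2\le V_\theta(q,r)+\lambda_1(1-q_1)\le1+\lambda_1(1-q_1),
\]
and hence $\lambda_1>0$.

\textbf{Step 2: $W$ is continuous, and $Z_i(s)=0$ whenever $y_i(s)\in\{0,1\}$.}
Fix $s$, and let $J=W(s+)-W(s-)=\nu(\{s\})$. Suppose $y_i(s)=1$. Then $J_i\ge0$ by (C1). Also $Z_i(s+)\le0\le Z_i(s-)$, since otherwise (C2) would make $y_i$ exceed $1$ on one side of $s$. If $y_i(s)=0$, all these inequalities are reversed. If $0<y_i(s)<1$, then $J_i=0$.

The jump of $Z_i$ is $J_i+\theta J_{3-i}$, so in every case $J_i(J_i+\theta J_{3-i})\le0$. Summing over $i$ gives $N_\theta^*(J)^2\le0$. Hence $J=0$, and both claims follow. In particular, $W=0$ whenever $y$ is at a corner of the square.

\textbf{Step 3: contact with an edge.}
Define $s_1\le a_1\le a_2\le s_2$ by
\[
\Lambda(s_i)=\lambda_i,\qquad \Lambda(a_i)=\frac{\lambda_i+\theta\lambda_{3-i}}{1+\theta}.
\]
Then
\begin{equation}\label{eq:dZ}
dZ_i=(1+\theta)\big(\Lambda(a_i)-\Lambda\big)\gamma_0\,ds+\nu_i+\theta\nu_{3-i}.
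\end{equation}
We claim that at any $s$ with $W(s)\ne0$:
\begin{itemize}
\item[(E1)] if $y_1(s)=1$, then $s\ge a_1$ and $y_1=1$ on $[s,\infty)$;
\item[(E2)] if $y_2(s)=0$, then $s\le a_2$ and $y_2=0$ on $(-\infty,s]$.
\end{itemize}

For (E1), the point $y(s)$ is not a corner, so $\nu_2=0$ and $\nu_1\ge0$ near $s$. If $s<a_1$, then \eqref{eq:dZ} and $Z_1(s)=0$ give $Z_1>0$ just after $s$. By (C2), $y_1$ would then exceed $1$. So $s\ge a_1$. Now suppose that $\{y_1<1\}$ has a component $(b,b')$ with $b\ge s$. On it $y_2\le y_1<1$, so $\nu_1,\nu_2\le0$, and $Z_1$ decreases strictly by \eqref{eq:dZ}. But $Z_1$ vanishes at both ends, by Step 2 or because $W(+\infty)=0$. This contradiction proves (E1).

For (E2), we have $\nu_1=0$ and $\nu_2\le0$ near $s$. If $s>a_2$, then $Z_2<0$ just after $s$, and $y_2$ would become negative. On a component of $\{y_2>0\}$ to the left of $s$, we have $y_1\ge y_2>0$ and so $\nu_1,\nu_2\ge0$. Then $Z_2$ increases strictly there while vanishing at both ends, which is impossible.

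\textbf{Step 4: each component of $\{W\ne0\}$ carries one pulse.}
Let $(t_0,t_3)$ be a component. On it $y$ avoids the corners and $y_2\le y_1$, so $y_1>0$ and $y_2<1$. By Step 3, the points of the component with $y_2=0$ form an initial segment, and those with $y_1=1$ form a final segment. These segments are disjoint. Let $t_1$ be the end of the first and $t_2$ the start of the second, with $t_1=t_0$ or $t_2=t_3$ when the segment is empty.

By (C1), $\nu_1=0$ on $(t_0,t_2)$ and $\nu_2=0$ on $(t_1,t_3)$. So for some $\kappa$ we have $W_1=w_1$ on the first interval and $W_2=w_2$ on the second. By Step 2, $W_2=-\theta W_1$ on $(t_0,t_1)$ and $W_1=-\theta W_2$ on $(t_2,t_3)$.

It remains to see that the component is bounded. On each of the three pieces, each $Z_i$ either vanishes identically or has at most two zeros. So the coordinates of $y$ have finitely many intervals of monotonicity, and $y$ has finite length on the component. As its speed there is $L$, the component is bounded.

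\textbf{Step 5: there are at most two components.}
We show that each component contains $s_1$ or $s_2$. Recall that $W(t_0)=W(t_3)=0$, and that $w_i$ increases strictly before $s_i$ and decreases strictly after $s_i$. There are three cases to exclude.

If $t_3\le s_1$, then $t_2=t_3$ by (E1). So $W_1=w_1$ increases strictly on the whole component, which is impossible.

If $t_0\ge s_2$, then $t_1=t_0$ by (E2). So $W_2=w_2$ decreases strictly on the whole component, which is also impossible.

If $s_1\le t_0<t_3\le s_2$, then $W_1$ decreases strictly on $(t_0,t_2)$ and $W_2$ increases strictly on $(t_1,t_3)$. This excludes $t_2=t_3$ and $t_1=t_0$. Hence $t_0<t_1\le t_2<t_3$, and both $W_1(t_1)$ and $W_2(t_1)$ are negative. This contradicts $Z_2(t_1)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:plane}, $R_c=r_\theta$. If some pair has $D_r<1$, then $V_\theta(q,r)<1$, and $r<R_c$ by monotonicity. For $0<r\le R_c$, Lemma~\ref{lem:structure} gives $\min_{\mathcal D_r}D_r=V_\theta(q,r)$. This value is less than $1$ for $r<R_c$ and equals $1$ at $R_c$.

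At $r=R_c$, take any minimizer in $\mathcal D_r$ and an ordered maximizer $y$. The set $\{W=0\}$ is a finite union of intervals and points. In its interior $\nu_i=(\Lambda-\lambda_i)\gamma_0\,ds$, so (C1) gives $y_i=\mathbf 1_{\Lambda>\lambda_i}$ almost everywhere. Thus $y'=0$ almost everywhere on $\{W=0\}$, and $y=0$ near $-\infty$. Together with (C2), this shows that $y$ is the curve in the statement. The tightness part of Lemma~\ref{lem:plane} gives the properties of $F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:four}}

\begin{proof}
Let $\theta=0$ and $w^+=(w_1^+,w_2^+)$. We first show that $V_0(q,r)=1-\max\Gamma_r$. By definition,
\begin{equation}\label{eq:1G}
1-\Gamma_r(\kappa,\lambda)=\ip\lambda q+L\int\|w^+\|_2\,ds+\sum_i(1-\kappa_i-\lambda_i).
\end{equation}

\textbf{From four parameters to a dual pair.}
If $\Gamma_r>-\infty$, then $w^+$ is integrable and $w_i(\pm\infty)\le0$. The dual pair $(\lambda,w^+)$ has $\nu_i=d(w_i^+-w_i)=dw_i^-$. The function $w_i^-\ge0$ is first nonincreasing and then nondecreasing. Therefore
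\begin{equation}\label{eq:posvar}
\int\big((w_i^-)'\big)^+ds\le w_i^-(+\infty)=1-\kappa_i-\lambda_i ,
\end{equation}
and $V_0(q,r)\le D_r(\lambda,w^+)\le1-\Gamma_r(\kappa,\lambda)$.

\textbf{From a dual pair to four parameters.}
Let $(\lambda,W)$ be optimal. Choose $\kappa_i$ so that $\inf_s(W_i-w_i)=0$. Then $|W_i|\ge w_i^+$. The function $W_i-w_i$ has derivative $\nu_i$, infimum $0$, and limit $1-\kappa_i-\lambda_i$ at $+\infty$. So $\nu_i^+(\R)\ge1-\kappa_i-\lambda_i$. Comparing with \eqref{eq:1G} gives $V_0(q,r)=D_r(\lambda,W)\ge1-\Gamma_r(\kappa,\lambda)$.

This proves the identity, so $\max\Gamma_r>0$ if and only if $r<r_0$. It also shows that $(\lambda,w^+)$ is an optimal pair. For $r\le r_0$ we can take $\lambda_1,\lambda_2>0$, by Lemma~\ref{lem:structure}.

\textbf{Comparing with a finite number of classes.}
Let $y$ be a maximizer for $\theta=0$ and $r=r_0$. Apply (C1) and (C2) to the pair $(\lambda,w^+)$. As in the previous proof, $y'=0$ almost everywhere on $\{w^+=0\}$, and elsewhere $y'=Lw^+/\|w^+\|_2$. Hence $y_1'y_2'\ge0$, and $N_\theta(y')\le L/\sqrt{1-\theta}$ for $\theta=1/(c-1)$. Lemma~\ref{lem:basic} with $t=\sqrt{1-\theta}$ gives $r_\theta\le r_0/\sqrt{1-\theta}$. By Lemma~\ref{lem:plane},
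\[
r_0\le R_\infty\le R_c\le\sqrt{\tfrac{c-1}{c-2}}\;r_0 .
\]
Padding $p$ with zeros lets $c\to\infty$, which gives $R_\infty=r_0$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:local} and Remark~\ref{rmk:clean}}

We use the theorem of \citet{kirszbraun}: an $L$-Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to an $L$-Lipschitz map on the whole space.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Reductions.} Assumption (b) implies (a). Indeed, let $z,z'\in\mathcal G$. If $\|z-z'\|_2\le2\rho$, their midpoint lies in both balls, and the triangle inequality applies. Otherwise $L\|z-z'\|_2>\sqrt2$, which is the diameter of the simplex.

We may assume $\|x'-x\|_2=r$, by adding an input coordinate that $F$ ignores and moving $x'$ along it. We may also assume that the right-hand side of \eqref{eq:local} is finite.

\textbf{The bound.} Let $u=(x'-x)/r$, $S=\ip u\delta$ and $Y=(1-F_1,F_j)$. Extend $Y$ from $\mathcal G$ by Kirszbraun's theorem and project on $[0,1]^2$. This gives an $L$-Lipschitz map $\hat Y$ equal to $Y$ on $\mathcal G$. Below, both maps are evaluated at $x+\delta$. Since $\lambda_i\ge0$ and $\E Y_i\le q_i$,
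\[
1-\tilde F_1(x')+\tilde F_j(x')=\sum_i\E[Y_i\Lambda(S)]\le\ip\lambda q+\sum_i\E\big[Y_i(\Lambda(S)-\lambda_i)\big].
\]
Write $\Lambda-\lambda_i=(w_i^-)'/\gamma_0-(w_i^+)'/\gamma_0$. As $0\le Y_i\le1$, the first term contributes at most $1-\kappa_i-\lambda_i$, by \eqref{eq:posvar}. In the second term, replacing $Y_i$ by $\hat Y_i$ costs at most $\eta\sup_{\{w_i>0\}}|\Lambda-\lambda_i|$. The curve $\hat y(s)=\E[\hat Y\mid S=s]$ is $L$-Lipschitz, so what remains is
\[
-\int\ip{\hat y}{(w^+)'}\,ds=\int\ip{\hat y'}{w^+}\,ds\le L\int\|w^+\|_2\,ds .
\]
Adding these bounds and using \eqref{eq:1G} proves \eqref{eq:local}.

\textbf{The radius.} Let $\zeta_i=\Phi_\sigma^{-1}(1-q_i)$ and $\lambda_i=\Lambda(\zeta_i)$, and choose $\kappa_i$ so that $w_i(\zeta_i)=0$. Then $w_i\le0$ everywhere. The right-hand side of \eqref{eq:local} equals $\Phi_\sigma(\zeta_1-r)+\Phi_\sigma(\zeta_2-r)-1$. It is positive for $r<(\zeta_1+\zeta_2)/2=\Rmult$.

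For $r<R_\infty$, take $(\kappa,\lambda)$ with $\lambda_i>0$ and $\Gamma_r>0$. Lowering each $\kappa_i$ slightly keeps $\Gamma_r>0$ and makes $\{w_i>0\}$ bounded. The coefficient of $\eta$ is then finite, so $\Rloc(\eta)\ge r$ for small $\eta$. Finally, $\Rloc(\eta)\le R_\infty$ by Theorem~\ref{thm:four}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rmk:clean}]
Let $\pi$ be a probability vector with $(p_3,\dots,p_c)=(1-p_1-p_2)\pi$. Fix a unit vector $u$ and let $s=\ip u{z-x}$. Set $F=p$ on $B(x,\rho)$. Outside the ball, set $F=e_1$ for $s\le\zeta_1$, $F=e_2$ for $s>\zeta_2$, and $F=(0,0,\pi)$ in between. Choose the thresholds so that the first two regions have probabilities $p_1$ and $p_2$, conditionally on being outside the ball. Then $\tilde F(x)=p$, $\Phi_\sigma(\zeta_1)\le p_1+\beta$ and $\Phi_\sigma(\zeta_2)\le1-p_2+\beta$.

A ball has the largest Gaussian mass when it is centered. So the margin at $x+ru$ is at most $\Phi_\sigma(\zeta_1-r)+\Phi_\sigma(\zeta_2-r)-1+2\beta$. For $r>\Rmult$, this is negative once $\beta$ is small. The numerical claim follows from the Chernoff bound $\beta\le(e\rho^2/(d\sigma^2))^{d/2}$.
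\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

We need the integrated form of Theorem~\ref{thm:source}, with its equality case. The proof is the classical single-crossing argument of Neyman and Pearson.

\begin{lemma}\label{lem:ramp}
Let $h:\R\to[0,1]$ be $L$-Lipschitz with mean $m\in(0,1)$, and let $r>0$. Then
\[
\int h\gamma_r\le\Psi_L\big(\Psi_L^{-1}(m)+r\big)<\Phi_\sigma\big(\Phi_\sigma^{-1}(m)+r\big).
\]
Equality holds in the first bound only for the increasing ramp $h^*$ of slope $L$ and mean $m$.
\end{lemma}

\begin{proof}
The difference $h^*-h$ is nonpositive to the left of the slope, nondecreasing along it, and nonnegative to its right. So for some $s^*$ it is nonpositive before $s^*$ and nonnegative after $s^*$. Its mean is zero, hence
\[
\int(h^*-h)\gamma_r=\int(h^*-h)\big(\Lambda-\Lambda(s^*)\big)\gamma_0\ge0,
\]
with equality only if $h=h^*$. Comparing $h^*$ in the same way with the step function of mean $m$ gives the second bound.
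\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
\textbf{(i) and (v).} For a curve $y$ in $[0,1]^2$ with mean $q$ and $L$-Lipschitz coordinates, Lemma~\ref{lem:ramp} gives
\[
\int(y_1+y_2)\gamma_r\le\Psi_L\big(r-\Psi_L^{-1}(p_1)\big)+\Psi_L\big(r+\Psi_L^{-1}(p_2)\big).
\]
The right-hand side increases strictly in $r$ and equals $1$ at $\Rcoord$. By the second bound of the lemma, it is less than $1$ at $\Rmult$. This proves $\Rmult<\Rcoord\le R_\infty$ and the soundness in (v). For $\theta>0$, we have $N_\theta(a)\ge\sqrt{1+\theta}\,|a_i|$, so no coordinate of an admissible curve is a ramp of slope $L$. Hence $V_\theta(q,\Rcoord)<1$ and $\Rcoord<R_c$.

Now let $y_1\ge y_2$ be the ramps of slope $L$ and means $q_1,q_2$. With $\pi$ as in the previous proof, let $g=(1-y_1,y_2,(y_1-y_2)\pi)$. This curve has mean $p$ and $L$-Lipschitz coordinates, and it produces a tie at $\Rcoord$. This proves (v). Its Euclidean speed is at most $\sqrt2L$, so Lemma~\ref{lem:basic} with $t=1/\sqrt2$ gives $R^\star\le\sqrt2\Rcoord$.

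\textbf{(ii).} The derivative of $\Psi_{L/\sqrt2}$ has a unique maximum at $0$, equal to $\frac L{\sqrt2}\operatorname{erf}(1/(2L\sigma))<\frac L{\sqrt2}$. This gives the first two inequalities.

If $y$ is admissible for $\theta=0$, then $h=(y_1+y_2)/2$ is $L/\sqrt2$-Lipschitz. Lemma~\ref{lem:ramp} gives $\Rmarg\le R_\infty$. If equality holds, then $h$ is the ramp of slope $L/\sqrt2$ for a maximizer $y$. Along the slope, $\|y'\|_2\le L$ forces $y_1'=y_2'$. Elsewhere $y_1=y_2\in\{0,1\}$. So $y_1=y_2$ everywhere, and $p_1+p_2=1$. Conversely, if $p_1+p_2=1$, the curve with both coordinates equal to this ramp is admissible for every $\theta$. Thus $R_c\le\Rmarg$.

\textbf{(iii).} As $\sigma\to0$, $\Psi_L^{-1}(m)\to(m-\frac12)/L$ and $\Psi_L'(\Psi_L^{-1}(m))\to L$ for each $m\in(0,1)$. So $\Rmarg/\Rcoord\to\sqrt2$, and the first claim follows from (i) and (ii). Now take $p_2=1-p_1$ and $z=\Phi^{-1}(p_1)$. Then $\Rlip$ is largest at $\rho=0$, where it tends to $z\phi(z)/L$. Meanwhile $R_\infty\ge(2p_1-1)/(\sqrt2L)$. The ratio of these two quantities tends to infinity as $p_1\to1$.

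\textbf{(iv).} Fix $L=1$ and $p_1\in(0,1)$. Let $b=(\sqrt2-1)p_1$ and $p_2=e^{-b^2/(2\sigma^2)}$, and let $\sigma\to0$, with $c$ as large as needed. Gaussian tail estimates give $\sigma^2\log\Psi_1(-\frac12-t)\to-t^2/2$ for $t>0$. Hence $\Psi_1^{-1}(p_2)\to-\frac12-b$, and both $\Rcoord$ and $\Rmarg$ tend to $p_1/\sqrt2$.

Let $y$ be admissible for $\theta=0$. Then $y_1(b)\le1-p_1+b+\sigma$. Also $y_2(b)=o(1)$ uniformly in $y$. Indeed, $y_2(b)\ge2\varepsilon$ would imply $p_2\ge\varepsilon\int_{b-\varepsilon}^b\gamma_0$, which fails for fixed $\varepsilon>0$ and small $\sigma$. As $y_1+y_2$ is $\sqrt2$-Lipschitz, for $r\ge b$ we obtain
\[
V_0(q,r)\le1-p_1+b+\sqrt2\,(r-b)+o(1).
\]
Therefore $\liminf R_\infty\ge b+(p_1-b)/\sqrt2=(4-2\sqrt2)\,p_1/\sqrt2$.
\end{proof}

\end{document}
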